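# A Short Proof of the Critic Gradient Bound for Deterministic Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

A critic trained on data from a deterministic policy sees one action per state, yet the actor needs its gradient with respect to the action. The main theoretical result of *Critic Identifiability in Offline Reinforcement Learning with a Deterministic Exploration Policy* bounds the limiting error in this gradient for Lipschitz, bandlimited critics, by way of Rademacher complexity. We give a self-contained proof from two elementary facts: random samples eventually hit each of finitely many balls, and the Taylor coefficients of the arcsine are nonnegative. We recover the original constant, and halve it when the bandlimited extension does not increase the error. Two of the hypotheses need a precise reading. We state ours, and show that the bound is false under the most permissive reading of either.

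## 1 Introduction

Actor-critic methods for continuous control improve a policy by following the action gradient of a learned critic (Silver et al., 2014). Logs produced by a deterministic policy never compare two actions in the same state, so it is not obvious that this gradient can be learned from them.

The paper named in the abstract, which we call the *source paper*, gives a guarantee for contextual bandits. Suppose that the true value $Q$ and the critic $\hat Q_N$ are $L$-Lipschitz, agree on the $N$ training points, and extend to $W$-bandlimited functions. Suppose also that the state distribution is everywhere positive, and that the graph of the exploration policy passes within $\eta$ of every state-action pair. Proposition 1 of the source paper then gives

$$\limsup_{N\to\infty}\|\nabla_aQ(s,a)-\nabla_a\hat Q_N(s,a)\|_1\le 8\pi W\eta L\,d_{\mathcal A},\tag{1}$$

where $d_{\mathcal A}$ is the dimension of the action. We write $\limsup$ for its $\lim$ because the critics need not converge.

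**Contributions** We prove (1) without learning theory. First, we bound the value error using only the locations of the samples, which replaces two lemmas and a corollary of the source paper by one paragraph. Second, we pass from values to gradients with a one-line series identity, which we also prove. No result of the source paper, generalization bound or derivative inequality is assumed.

**Scope** The copy of the source paper available to us omits its Appendix B, which contains the proofs and the exact definitions. We therefore cannot match those definitions word for word. Of its function class $\mathcal H$, we use only the Lipschitz property. Definitions 2 and 3 below spell out two conditions that its main text does not: the data must reach every part of the policy's graph, and the extension must not inflate the error arbitrarily. Section 5 shows that (1) is false if either is dropped.

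## 2 Background

**Contextual Bandit** States lie in $\mathcal S\subseteq\mathbb R^{d_{\mathcal S}}$ and actions in $\mathcal A\subseteq\mathbb R^{d_{\mathcal A}}$. The space $\mathcal X=\mathcal S\times\mathcal A$ carries the Euclidean distance. The exploration policy is a map $\pi_{\mathrm E}:\mathcal S\to\mathcal A$, with graph

$$\mathcal M=\{(s,\pi_{\mathrm E}(s)):s\in\mathcal S\}.$$

**Dataset and Critic Error** The critic $\hat Q_N$ is trained on $N$ pairs $(s_i,\pi_{\mathrm E}(s_i))$, whose states are drawn independently from a distribution $p$. Its error is

$$f_N=Q-\hat Q_N.$$

Zero mean squared training error means that $f_N$ vanishes at every training pair. If $Q$ and $\hat Q_N$ are $L$-Lipschitz, then $f_N$ is $2L$-Lipschitz.

**Bandlimited Functions** For $W>0$, a function $g$ on $\mathbb R$ is *$W$-bandlimited* if

$$g(t)=\int_{[-W,W]}e^{2\pi\mathrm i\xi t}\,d\mu(\xi)\tag{2}$$

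for a finite complex measure $\mu$. This includes finite sums of sinusoids and square-integrable functions with frequencies in $[-W,W]$. For a function on $\mathcal S\times\mathbb R^{d_{\mathcal A}}$, we require (2) only along lines parallel to an action axis. This is weaker than limiting the joint spectrum to a cube of half-width $W$ or a ball of radius $W$.

## 3 Related Work

The only earlier proof of (1) that we know of is the one in the source paper. Both of our ingredients are classical. Our contribution is to show that they suffice, and to clarify the hypotheses.

**Rademacher Bounds** The source paper proves that the error tends to zero on $\mathcal M$ using Rademacher tools for Lipschitz classes (von Luxburg & Bousquet, 2004; Mohri et al., 2018). It then derives the value bound $2\eta L$ away from $\mathcal M$ and converts it into a gradient bound. We keep its plan of bounding values before gradients. The Rademacher route, however, needs a uniform convergence theorem, a complexity estimate for the class, and a passage from average to pointwise error. Our proof needs none of these.

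**Nearest Neighbors and Scattered Zeros** The fact that samples approach every point in the support of their distribution underlies the nearest neighbor analysis of Cover & Hart (1967). Bounding a function by the distance to its zeros is the simplest of the sampling inequalities surveyed by Rieger et al. (2010). Lemma 1 combines these two ideas.

**Bernstein's Inequality** A $W$-bandlimited function satisfies $\sup|g'|\le2\pi W\sup|g|$. Queffélec & Zarouf (2019) survey proofs of this inequality, including those by the interpolation formulas of Riesz and Boas. The constant in (1) is consistent with the textbook version that has $4\pi W$ in place of $2\pi W$ (Lapidoth, 2009). The arcsine argument in Lemma 2 is due to Bonsall & Crabb (1970), who used it in Banach algebras. Sodin (2019, Section 4) explains its link to Bernstein's inequality. Applied directly to (2), it needs no operator theory.

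## 4 Bounding the Gradient Error

We begin with the value error. The first definition is the coverage condition of the source paper.

**Definition 1.** The policy $\pi_{\mathrm E}$ achieves *$\eta$-coverage* if every point of $\mathcal X$ is within distance $\eta$ of some point of $\mathcal M$.

The second is our reading of its condition that $p(s)>0$ for all $s$.

**Definition 2.** The data has *full support* if every open ball centered on $\mathcal M$ contains $(s,\pi_{\mathrm E}(s))$ with positive probability when $s\sim p$.

If $p$ is a positive mass function, this holds for every policy. If $p$ is a density giving positive mass to each nonempty relatively open subset of $\mathcal S$, it holds for every continuous policy.

**Lemma 1.** *Assume $\eta$-coverage, full support and zero training error, and let $Q$ and all $\hat Q_N$ be $L$-Lipschitz on $\mathcal X$. With probability one, every bounded set $K\subseteq\mathcal X$ satisfies*

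$$\limsup_{N\to\infty}\ \sup_K|f_N|\le2\eta L.$$

The reason is that every point of $K$ eventually has a zero of $f_N$ at distance barely more than $\eta$. The proofs for this section are in Appendix A.

Next, we express a derivative through function values. Set

$$h=\frac1{4W},\qquad \Delta g(t)=\frac{g(t+h)-g(t-h)}{2\mathrm i},\qquad \arcsin x=\sum_{k\ge1}c_kx^k.$$

**Lemma 2.** *The coefficients $c_k$ are nonnegative and sum to $\pi/2$. Every $W$-bandlimited function $g$ satisfies*

$$h\,g'(0)=\mathrm i\sum_{k\ge1}c_k\,\Delta^kg(0).$$

The right-hand side uses values along a whole line, and that line may leave $\mathcal A$. We must therefore say what an extension is allowed to do there.

**Definition 3.** The functions $Q$ and $\hat Q_N$ *can be extended to $W$-bandlimited functions* if they are restrictions of such functions on $\mathcal S\times\mathbb R^{d_{\mathcal A}}$, denoted by the same symbols, and one of the following holds.

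- **(a)** Extending at most doubles the error. That is, for each $s$ there is a bounded set $K\subseteq\mathcal X$ such that $\sup_{a\in\mathbb R^{d_{\mathcal A}}}|f_N(s,a)|\le2\sup_K|f_N|$ for all $N$.
- **(b)** There is nothing to extend, because $\mathcal A=\mathbb R^{d_{\mathcal A}}$.

When $\mathcal X$ is bounded, one can take $K=\mathcal X$ in (a). Condition (a) holds with factor 1, for example, if the functions are periodic in the action and $\mathcal A$ contains a common period cell.

We can now state the main result.

**Proposition 1.** *Under the assumptions of Lemma 1, suppose that $Q$ and $\hat Q_N$ can be extended to $W$-bandlimited functions. With probability one, for all $(s,a)\in\mathcal S\times\mathcal A$,*

$$\limsup_{N\to\infty}\|\nabla_aQ(s,a)-\nabla_a\hat Q_N(s,a)\|_1\le8\pi W\eta L\,d_{\mathcal A}.$$

*The constant $8\pi$ improves to $4\pi$ if (a) holds with factor 1, or if (b) holds.*

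## 5 Assessing the Assumptions

For smooth critics whose actions range over a box or over $\mathbb R^{d_{\mathcal A}}$, the Lipschitz property alone bounds the gradient error by $2L\sqrt{d_{\mathcal A}}$. Inequality (1) improves on this exactly when

$$4\pi W\eta\sqrt{d_{\mathcal A}}<1.\tag{3}$$

Throughout this range, the most permissive readings of the hypotheses are insufficient.

**Proposition 2.** *For all positive $W,\eta,L$ and all $d_{\mathcal A}$ satisfying (3), Proposition 1 becomes false after either of these changes:*

1. *arbitrary bandlimited extensions are allowed in Definition 3;*
2. *full support is replaced by positivity of the state density, with no condition on the policy.*

The counterexamples are in Appendix B. They show that any valid version of (1) must restrict both the extension and the sampling in some way, as the omitted appendix of the source paper may well do. Appendix B also records some other conventions under which our proof works.

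## 6 Conclusion

The gradient guarantee for deterministic exploration follows from a finite covering and the arcsine series. Because the critic fits the data exactly, the complexity of its function class never has to be estimated.

**Broader Impact Statement**

This work is mathematical and introduces no algorithm. Anyone relying on (1) with a bounded action space should check how the extension behaves outside that space, since a band limit alone does not give the guarantee.

## References

*Critic Identifiability in Offline Reinforcement Learning with a Deterministic Exploration Policy.* Manuscript; no authors are listed in our copy. (The source paper.)

F. F. Bonsall and M. J. Crabb. The spectral radius of a Hermitian element of a Banach algebra. *Bulletin of the London Mathematical Society*, 2:178–180, 1970.

T. M. Cover and P. E. Hart. Nearest neighbor pattern classification. *IEEE Transactions on Information Theory*, 13:21–27, 1967.

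A. Lapidoth. *A Foundation in Digital Communication*. Cambridge University Press, 2009.

M. Mohri, A. Rostamizadeh, and A. Talwalkar. *Foundations of Machine Learning*. MIT Press, second edition, 2018.

H. Queffélec and R. Zarouf. On Bernstein's inequality for polynomials. arXiv:1903.10801, 2019.

C. Rieger, R. Schaback, and B. Zwicknagl. Sampling and stability. In *Mathematical Methods for Curves and Surfaces*. Springer, 2010.

D. Silver, G. Lever, N. Heess, T. Degris, D. Wierstra, and M. Riedmiller. Deterministic policy gradient algorithms. In *ICML*, 2014.

M. Sodin. A piece of Victor Katsnelson's mathematical biography. arXiv:1910.07558, 2019.

U. von Luxburg and O. Bousquet. Distance-based classification with Lipschitz functions. *Journal of Machine Learning Research*, 5:669–695, 2004.

## A Proof of the Main Result

**Proof of Lemma 1.** Fix a bounded set $K\subseteq\mathcal X$ and $\varepsilon>0$. The points of $\mathcal M$ within $\eta$ of $K$ form a bounded set. Cover it by finitely many open balls of radius $\varepsilon$ centered on $\mathcal M$, say $n$ balls, each of probability at least $q>0$. The probability that some ball contains no training pair is at most $n(1-q)^N$. This is summable in $N$, so almost surely every ball contains a training pair for all large $N$. By coverage, each point of $K$ is then within $\eta+2\varepsilon$ of a zero of $f_N$, and so

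$$\sup_K|f_N|\le2L(\eta+2\varepsilon).$$

Apply this with $\varepsilon=1/r$ and $K=\{x\in\mathcal X:\|x\|\le r\}$ for $r=1,2,\dots$ to obtain the claim for all bounded sets at once. ∎

**Proof of Lemma 2.** The binomial series of $\arcsin'x=(1-x^2)^{-1/2}$ has nonnegative coefficients, so $c_k\ge0$. Letting $x\uparrow1$ gives $\sum_kc_k=\pi/2$, so the arcsine series converges uniformly on $[-1,1]$.

For $|\xi|\le W$, the angle $\theta=2\pi h\xi$ lies in $[-\pi/2,\pi/2]$, so $\theta=\arcsin(\sin\theta)$. The operator $\Delta$ multiplies $e^{2\pi\mathrm i\xi t}$ by $\sin\theta$. Differentiating (2) and integrating the series term by term gives

$$h\,g'(0)=\mathrm i\int\theta\,d\mu=\mathrm i\sum_{k\ge1}c_k\int\sin^k\theta\,d\mu=\mathrm i\sum_{k\ge1}c_k\,\Delta^kg(0).\qquad∎$$

**Proof of Proposition 1.** Work on the event of Lemma 1. Fix $(s,a)\in\mathcal X$ and a coordinate vector $e_j$ of the action space, and put $g_N(t)=f_N(s,a+te_j)$. This function is $W$-bandlimited. For any $g$, the value $|\Delta g(t)|$ is at most the larger of $|g(t\pm h)|$. Hence

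$$|\Delta^kg_N(0)|\le\sup_{|t|\le kh}|g_N(t)|.\tag{4}$$

In case (a), Lemma 2 and (4) give $|g_N'(0)|\le2\pi W\sup|g_N|\le4\pi W\sup_K|f_N|$. By Lemma 1,

$$\limsup_{N\to\infty}|g_N'(0)|\le8\pi W\eta L.$$

If (a) holds with factor 1, this bound is halved.

In case (b), fix $m$. For the terms $k\le m$ of Lemma 2, use (4) and Lemma 1 on the segment $|t|\le mh$. For the remaining terms, the Lipschitz property gives $|\Delta^kg_N(0)|\le\sup|\Delta g_N|\le2Lh$. Therefore

$$\limsup_{N\to\infty}|g_N'(0)|\le4\pi W\eta L+2L\sum_{k>m}c_k,\tag{5}$$

and the last term vanishes as $m\to\infty$.

In both cases $g_N'(0)=\partial_{a_j}f_N(s,a)$, so summing over the $d_{\mathcal A}$ coordinates finishes the proof. ∎

## B Counterexamples and Other Conventions

Nothing in this appendix is needed for Proposition 1.

**Proof of Proposition 2.** Write $d=d_{\mathcal A}$. Let $p$ be uniform on $\mathcal S=[0,1]$, and take

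$$Q(s,a)=\frac{L}{2\pi W\sqrt d}\sum_{j=1}^d\sin(2\pi Wa_j),\qquad\hat Q_N=-Q.$$

Both functions are bounded, $L$-Lipschitz and $W$-bandlimited on the whole space, and they agree when $a=0$. The gradient error at $a=0$ is $2L\sqrt d$, which exceeds $8\pi W\eta Ld$ by (3). It remains to choose the action space and the policy.

For the first claim, take $\mathcal A=[-\eta/\sqrt d,\eta/\sqrt d]^d$ and $\pi_{\mathrm E}\equiv0$. Coverage, full support and zero training error all hold.

For the second, take $\mathcal A=\mathbb R^d$ and set $\pi_{\mathrm E}(s)=0$ for irrational $s$. Choose the values at rational states so that $\mathcal M$ is dense in $\mathcal X$, using a new rational state for each member of a countable base of open boxes. Coverage then holds. Almost surely every training state is irrational, so the training error is zero. ∎

**Regularity Along the Policy** Definition 2 can be replaced by the assumptions that $p$ gives positive mass to every nonempty relatively open subset of $\mathcal S$ and that the maps $s\mapsto f_N(s,\pi_{\mathrm E}(s))$ share a Lipschitz constant $L'$. Placing the balls of Lemma 1 in $\mathcal S$ then gives $\sup_K|f_N|\le2\eta L+2\varepsilon L'$. The rest is unchanged.

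**Lipschitz Extensions** Suppose that the bandlimited extensions are $L$-Lipschitz but satisfy neither (a) nor (b). Inequality (5) still holds whenever $\mathcal A$ contains the closed ball of radius $mh$ about $a$. Thus (1) holds at every action far enough from the boundary to allow an $m$ with $\sum_{k>m}c_k\le2\pi W\eta$.

**Distributional Spectra** Suppose that $g_N$ is only assumed to have a distributional Fourier transform supported in $[-W,W]$. It is bounded in case (a) and Lipschitz in case (b). Its product with $(\sin(\pi\varepsilon t)/(\pi\varepsilon t))^2$ is therefore square-integrable, and satisfies (2) with $W+\varepsilon$ in place of $W$. The product has the same derivative at zero and no larger absolute values.

In case (b), the product is also bounded uniformly in $N$, because $|g_N(t)|\le|g_N(0)|+2L|t|$ and $g_N(0)$ is bounded by Lemma 1. This controls the tail of the series. Applying the proof to the product and letting $\varepsilon\to0$ gives the same constants.
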